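# The weak affine relaxation is within a factor $L+o(1)$ of optimal revenue under Markov chain choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

In choice network revenue management with at most $L$ resources per product, the choice deterministic linear program is within a factor $L+1$ of the optimal expected revenue, and this is tight when $L$ is a prime power. Kunnumkal and Talluri proposed a tighter compact bound for the multinomial logit (MNL) model, the weak affine relaxation. We determine its worst-case quality as $L$ grows. We extend it to Markov chain choice, with arbitrary capacities and time-varying demand that is independent across periods, and construct a policy that earns a fraction $1/(L+\delta_L)$ of the bound. Here $\delta_L<1$ for every $L$ and $\delta_L\to0$, although the gain we prove is minute for small $L$. For MNL segments with disjoint consideration sets, with the relaxation imposed segment by segment, $\delta_L\le 7(\ln L)^2/L$ for $L\ge2$. This is sharp up to the logarithms: for prime powers $L$, even the full affine relaxation can be off by a factor $L+1/(8L)$. If consideration sets overlap, it can be off by a factor arbitrarily close to $L+1$. The policy mixes phantom bookings with real ones, which creates independence in a booking process that is otherwise highly dependent.

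## 1 Introduction

A firm selling itineraries on a network decides in each period which products to display, and customers choose among them. The dynamic program for this problem is too large to solve. Linear programming upper bounds take its place, both as a source of controls and as a yardstick for policies.

The standard bound is the choice deterministic linear program ($CDLP$). The affine relaxation ($AF$) of Zhang and Adelman [20] is tighter, but Kunnumkal and Talluri [10] show that its separation problem is NP-complete for a single MNL segment. They introduce the weak affine relaxation ($wAR$), a compact linear program that lies between the two. In their experiments it recovers most of the improvement of $AF$ and leads to better policies.

These results compare bounds with one another. They leave open how much of either affine bound a policy can actually earn. If each product uses at most $L$ resources, the answer for $CDLP$ is a fraction $1/(L+1)$. This paper makes the following contributions.

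1. We write $wAR$ in a form that applies to any Markov chain choice model and remains compact. For one MNL segment it is the formulation of [10]. For several disjoint segments it imposes their constraint on each segment separately.

2. We show that $wAR$ is within a factor $L+\delta_L$ of the optimal expected revenue, where $\delta_L<1$ for all $L$. For $L\ge 2$,
$$\delta_L\le 11\left(\frac{\ln^2L}{L}\right)^{1/3}\ \text{ under Markov chain choice},\qquad \delta_L\le\frac{7\ln^2L}{L}\ \text{ for disjoint MNL segments}.$$
Capacities are arbitrary and demand may vary over time, but periods are independent. A randomized polynomial-time policy attains the guarantee up to a factor $1-\epsilon$.

3. For prime powers $L$, we show that $AF$ can be off by a factor $L+1/(8L)$ with disjoint MNL segments. For this model and these $L$, the worst-case factors of $wAR$ and $AF$ therefore differ by at most $7\ln^2L/L$, and both improve on $CDLP$ by an amount that tends to one.

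4. For prime powers $L$, we show that the improvement disappears when the consideration sets of MNL segments overlap.

The main result is asymptotic. The two displayed bounds fall below one at about $L=2\times10^5$ and at $L=195$, respectively. Below these values we prove only a minute improvement on $L+1$.

We review related work in §2, give the model in §3 and define the bounds in §4. The lower bounds are in §5. The main construction is in §6, and §7 covers small $L$ and states the main theorem. In §8 we treat computation and overlapping consideration sets.

## 2 Literature review

$CDLP$ is due to Gallego, Iyengar, Phillips, and Dubey [8] and Liu and van Ryzin [12]. Gallego, Ratliff, and Shebalov [9] give a compact form for MNL, and Feldman and Topaloglu [7] give one for the Markov chain model of Blanchet, Gallego, and Goyal [3]. Tighter bounds include $AF$, its reduction by Vossen and Zhang [19], and the piecewise-linear relaxation of Meissner and Strauss [15]. For a fixed network and a stationary MNL model, Li, Wang, and Zhang [11] obtain regret that is bounded in the horizon, with a constant that depends on the network.

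Ma, Rusmevichientong, Sumida, and Topaloglu [14] prove the $1/(L+1)$ guarantee; see also Baek and Ma [2]. The closest work to ours is Ma, MacRury, and Zhang [13]. They use affine planes to show that $1/(L+1)$ is tight against the deterministic linear program for prime powers $L$. They improve on it when each period has a single possible request, when the network is $L$-partite, and when arrivals come in random order. An improvement without such restrictions needs a tighter bound. When all demand is known in advance and the seller assigns the products, the linear program has gap at most $L$ (Parekh and Pritchard [18]). We approach this offline factor with random arrivals and customer choice.

When $L=1$ and the seller assigns the products, the problem is online Bayesian matching. Papadimitriou, Pollner, Saberi, and Wajc [17] beat $1/2$ using an availability constraint of the affine type. Braverman, Derakhshan, Pollner, Saberi, and Wajc [5] reach $0.678$, far better than our constant in that case.

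We borrow several ideas. Selling each product with an exactly prescribed probability comes from Ezra, Feldman, Gravin, and Tang [6]. Giving nearly exhausted resources a second chance appears in [17]. Braverman, Derakhshan, and Molina Lovett [4] discard resources to control dependence. Aminian, Niazadeh, and Nuti [1] hold simulated elements that real arrivals later replace. Our phantom bookings differ in that they are made indistinguishable from past sales.

## 3 Problem formulation

There are resources $i\in\mathcal I$ with integer capacities $r_i\ge1$, products $j\in\mathcal J$, and periods $t=1,\dots,\tau$. Product $j$ has fare $f_j\ge0$ and uses one unit of each resource in $\mathcal I_j$, where $1\le|\mathcal I_j|\le L$. We write $\mathcal J_i$ for the products that use $i$, and $\mathcal I_S=\bigcup_{j\in S}\mathcal I_j$.

If the firm offers $S$ in period $t$, it sells $j$ with probability $P_{j,t}(S)$, independently of the past. At most one product is sold per period. A product can be offered only if all its resources have capacity left. We let $V^{DP}$ denote the largest expected revenue of any policy.

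### 3.1 Demand model

All demand parameters may depend on $t$, which we suppress. Under Markov chain choice, a customer arrives and first visits product $j$ with probability $\nu_j$, where $\sum_j\nu_j\le1$. She buys the first offered product that she visits. From an unoffered product $j$ she moves to $m$ with probability $\rho_{jm}$, and leaves with probability $1-\sum_m\rho_{jm}>0$.

Let $G=(I-\rho)^{-1}$. The row vector $v=\nu G$ gives the expected numbers of visits when nothing is offered. Products with $v_j=0$ are dropped from the period. Define
$$M(j,m)=G_{mj}/v_j,\qquad \mathcal P=\{y\ge0: My\le1\},$$
with inequalities read entrywise. The set $\mathcal P$ is convex, and it is closed under decreasing entries towards zero.

Suppose instead that MNL segment $l$ arrives with probability $\lambda_l$, has weights $w_j>0$ on its consideration set $\mathcal C_l$, and has no-purchase weight one. If the sets $\mathcal C_l$ are disjoint, this is a Markov chain model [3]. Indeed, for $j,m\in\mathcal C_l$ take $\rho_{jm}=w_m/(1+\sum_{m'\in\mathcal C_l}w_{m'})$ and $\nu_m=\lambda_l\rho_{jm}$. Then $G_{jm}=\mathbb 1_{[j=m]}+w_m$ and $v_m=\lambda_lw_m$, so
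$$M(j,m)=\frac{1+\mathbb 1_{[j=m]}/w_j}{\lambda_l}\qquad(j,m\in\mathcal C_l),\tag{1}$$
and $M$ vanishes across segments.

### 3.2 Attainable sales

Parts (a) and (b) below are the classical maximum principle. Part (c) is the sales-based description of [7].

**Lemma 1.** *(a) Let $\Delta$ be a nonnegative diagonal matrix and $A=I-\rho+\Delta$. If a row vector $z$ has $z_j\ge0$ for $j\in S$ and $(zA)_j\ge0$ for $j\notin S$, then $z\ge0$.*

*(b) If $y\ge0$, $\theta\ge 0$ and $My\le\theta$ on the support of $y$, then $y\in\theta\mathcal P$.*

*(c) Each vector $P(S)$ lies in $\mathcal P$. Each $y\in\mathcal P$ is a convex combination of at most $|\mathcal J|+1$ vectors $P(S)$ with $S$ inside the support of $y$. In particular, $\sum_jy_j\le1$.*

**Proof**

(a) Let $T$ be the complement of $S$. Then $z_TA_{TT}=(zA)_T+z_S\rho_{ST}\ge0$, and $A_{TT}^{-1}\ge0$ by its Neumann series.

(b) Apply (a) with $\Delta=0$ and $z=\theta v-y^\top G$, for which $zA=\theta\nu-y^\top$.

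(c) The sum $\sum_mP_m(S)G_{mj}$ counts the expected visits of the unstopped chain to $j$ from its first entrance into $S$ onwards. It is at most $v_j$, with equality for $j\in S$.

Conversely, let $y\ne0$ have support $S$, and take the largest $\theta$ with $y'=y-\theta P(S)\ge0$. Then $0\le My'\le1-\theta$ on $S$. By (b), $y'\in(1-\theta)\mathcal P$. Its support is smaller, so we conclude by induction. □

## 4 Approximations and upper bounds

### 4.1 $CDLP$ and the affine relaxation

$CDLP$ maximizes $\sum_{t,j}f_jx_{j,t}$ subject to $x_t\in\mathcal P_t$ for all $t$ and $\sum_t\sum_{j\in\mathcal J_i}x_{j,t}\le r_i$ for all $i$.

We use $AF$ in the reduced form of [19], called $dRAF$ in [10]. Its variables are probability distributions $(h_{S,t})_S$ over offer sets, one for each period:
$$\begin{aligned}V^{AF}=\max_h\ &\sum_{t,S}h_{S,t}\sum_jf_jP_{j,t}(S)\\ \text{s.t. }&\sum_{t'<t}\sum_Sh_{S,t'}\sum_{j\in\mathcal J_i}P_{j,t'}(S)+\sum_Sh_{S,t}\mathbb 1_{[i\in\mathcal I_S]}\le r_i\quad\forall i,t.\end{aligned}\tag{2}$$

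### 4.2 Weak affine relaxation

Let $x_t^{[i]}$ be $x_t$ with the entries outside $\mathcal J_i$ set to zero. Define
$$\begin{aligned}V^{wAR}=\max_{x\ge0}\ &\sum_{t,j}f_jx_{j,t}\\ (wAR)\ \text{ s.t. }&M_tx_t\le1&&\forall t\\ &M_tx_t^{[i]}\le r_i-\sum_{t'<t}\sum_{j\in\mathcal J_i}x_{j,t'}&&\forall i,t.\end{aligned}\tag{3}$$
This program has polynomial size. For MNL segments, put $x_{j,t}=\lambda_{l,t}\bar x_{j,t}$. By (1), the last constraint becomes
$$\frac{\bar x_{j,t}}{w_j}+\sum_{m\in\mathcal C_l\cap\mathcal J_i}\bar x_{m,t}\le r_i-\sum_{t'<t}\sum_{m\in\mathcal J_i}x_{m,t'}\qquad\forall j\in\mathcal C_l\cap\mathcal J_i.\tag{4}$$
With one segment, this is $dwAR$ of [10] after its auxiliary variables are eliminated. With several segments, their formulation $dswAR$ bounds only an average of the segments' largest left sides, weighted by arrival rates. We see in §5 that this difference matters.

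**Proposition 1.** $V^{DP}\le V^{AF}\le V^{wAR}\le V^{CDLP}$.

**Proof**

The distributions of the offer sets of any policy satisfy (2). Given a solution of (2), put $x_t=\sum_Sh_{S,t}P_t(S)$. Since $M_tP_t(S)^{[i]}\le\mathbb 1_{[i\in\mathcal I_S]}$, this solves (3). Finally, by Lemma 1(c), the last constraint of (3) bounds $\sum_{j\in\mathcal J_i}x_{j,t}$ by its right side. At $t=\tau$ this is the capacity constraint of $CDLP$. □

## 5 Limits of the affine relaxation for MNL with disjoint segments

We first show how far the factor $L+1$ could possibly be reduced. Let $L$ be a prime power and let $\zeta>0$ be small. An affine plane of order $L$ has $L^2$ points and $L+1$ classes of lines. Each class partitions the points into $L$ lines of size $L$, and lines from different classes meet.

Following [13], a *block* is such a plane with a unit-capacity resource at each point, together with $L$ *early* periods. In the $m$th early period a customer surely arrives. Her segment considers the lines of class $m$, each with fare one and weight $(1-\zeta)/\zeta$.

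A policy can make at most one early sale in a block, and that sale removes every line of class $L+1$.

In contrast, for any $0\le a\le1/L$, the program (2) can collect $(1-\zeta)L(1-a)$ from a block and leave expected capacity at least $a$ on each resource. It offers one uniformly random line in each early period, doing so in the last only with probability $1-La$.

**Proposition 2.** *Let $L$ be a prime power. Over instances with disjoint MNL segments and unit capacities,*
$$\sup\frac{V^{CDLP}}{V^{DP}}\ge L+1,\qquad \sup\frac{V^{AF}}{V^{DP}}\ge R:=\frac12+\sqrt{\frac14+\Big(L-\frac12\Big)^2}>L+\frac1{8L}.$$

**Proof**

The first claim is essentially that of [13]. Take one block and a final customer who arrives with probability $\zeta$. She considers one line of class $L+1$, with fare $1/\zeta$ and weight $(1-\zeta)/\zeta$. Then $V^{DP}\le1$, while $a=\zeta$ gives $V^{CDLP}\ge(1-\zeta)(L(1-\zeta)+1)$.

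For the second claim, take $n$ blocks and a number $W>0$. After all the early periods, add one period for each pair of blocks. Its customer arrives with probability $\zeta/\binom n2$ and considers the $2L$ lines of class $L+1$ in these two blocks. Each has fare $nW/\zeta$ and weight $(1-\zeta)/\zeta$. Every segment has its own copies of the products.

In (2), take $a=1/(2L)+\zeta$ and offer each late customer one uniformly random line. This is feasible, so
$$V^{AF}\ge(1-\zeta)\,n\,(L-\tfrac12-L\zeta+W).$$

If a policy makes early sales in a fraction $\phi$ of the blocks, then a fraction at least $\phi^2-1/(n-1)$ of the pairs have nothing left to offer. Hence
$$\frac{V^{DP}}n\le\max_\phi\Big\{\phi+W\Big(1-\phi^2+\frac1{n-1}\Big)\Big\}\le W+\frac1{4W}+\frac W{n-1}.$$

Let $\zeta\to0$ and $n\to\infty$, and take $W=\frac12\sqrt{R/(R-1)}$. Since $R(R-1)=(L-\frac12)^2$, the ratio of the two estimates tends to $R$. Finally, $R-L=1/(4(R+L-1))>1/(8L)$. □

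Testing pairs in this way resembles the rounding lower bound of Naor, Srinivasan, and Wajc [16] for matching. With unit capacities, separable functions are affine, so the second claim also applies to the piecewise-linear relaxation.

The first instance shows why we impose (4) on each segment. Add to its last period a segment of probability $1-\zeta$ that considers only a zero-fare copy of the same line. The averaged constraint then requires only capacity $\zeta$, so the averaged formulation has ratio approaching $L+1$.

## 6 A policy with phantom bookings

Fix a feasible solution $x$ of (3). We say that $x$ is *implementable at rate $c$* if some policy sells product $j$ in period $t$ with probability exactly $cx_{j,t}$, for all $j$ and $t$.

For such a policy with unit capacities, a union bound shows that a product is available with probability at least $1-cL$. Requiring this to be at least $c$ gives the familiar rate $1/(L+1)$.

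Constraint (3) allows a nearly exhausted resource to be sold faster when it is available. This helps only if the products competing for a customer do not all become available together, and we have no control over their dependence.

We therefore declare a small fraction of bookings to be phantoms, which hold capacity but involve no sale. Whatever the set of bookings may be, the phantoms among them will be conditionally independent. A product that is blocked by a single phantom can be sold by cancelling that phantom.

### 6.1 Preliminaries

Split resource $i$ into $r_i$ *seats*. A *ticket* $e$ consists of a period $t$, a product $j$, and one seat from each resource in $\mathcal I_j$. We also regard $e$ as its set of seats. Put $x_e=x_{j,t}/\prod_{i\in\mathcal I_j}r_i$, and discard tickets with $x_e=0$.

A vector indexed by the tickets of one period is said to lie in $\mathcal P$ if its totals by product do. A matrix indexed by products acts on tickets through their products.

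For a seat $k$, let $a_{k,t}$ be one minus the sum of $x_e$ over tickets containing $k$ in periods before $t$. Let $x_t^{(k)}$ be the restriction of $x$ to the period-$t$ tickets containing $k$. Dividing (3) by $r_i$ gives
$$x_t\in\mathcal P_t,\qquad x_t^{(k)}\in a_{k,t}\mathcal P_t,\qquad 0\le a_{k,t+1}\le a_{k,t}\le 1.\tag{5}$$

**Lemma 2.** *Consider a random process that sells at most one period-$t$ ticket in each period $t$. Suppose that, given its entire past, the vector of sale probabilities lies in $\mathcal P_t$ and is supported on tickets that share no seat with a sold ticket. Then some policy has the same distribution of product sales.*

**Proof**

The policy stores the state of the process. By Lemma 1(c), it can draw a feasible offer set with the required sale probabilities. After seeing which product is sold, if any, it draws the transition of the process conditional on that outcome. □

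### 6.2 Combining sales plans

Several parties will each have a feasible sales vector for the same customer. We need a way to combine them in which each party acts independently.

For $0<\beta\le1\le D$, a *$(\beta,D)$-rule* for period $t$ is a nonnegative matrix $O$ with two properties. First, $Ox_t\le D$ and $O^\top x_t\le D$. Second, for every finite family of vectors $Y^p\in\beta\mathcal P$, the vector
$$y_j=\sum_pY^p_j\prod_{p'\ne p}\big(1-(OY^{p'})_j\big)^+\tag{6}$$
lies in $\mathcal P$.

**Lemma 3.** *Disjoint MNL segments have a $(1,1)$-rule. Every Markov chain model has a $(1-2\gamma,\gamma^{-2})$-rule for each $0<\gamma<1/2$.*

**Proof**

*(i) MNL.* Take $O=M$, which is symmetric by (1). Fix $j\in\mathcal C_l$. Put $T_p=\sum_{m\in\mathcal C_l}Y^p_m/\lambda_l$ and $\mu_p=Y^p_j/(\lambda_lw_j)$, so that $T_p+\mu_p\le1$. Then
$$(My)_j\le\sum_p\mu_p\prod_{p'\ne p}(1-\mu_{p'}-T_{p'})+\sum_pT_p\prod_{p'\ne p}(1-T_{p'}).$$
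Independently color each $p$ red with probability $T_p$, blue with probability $\mu_p$, and otherwise not at all. The first sum is the probability of one blue and no red. The second is the probability of exactly one red. These events are disjoint, so $(My)_j\le1$.

*(ii) Markov chain.* Write $x=x_t$, and put
$$\Delta=\gamma\,\mathrm{diag}(x_j/v_j),\qquad \hat G=(I-\rho+\Delta)^{-1},\qquad \hat M(j,m)=\hat G_{mj}/v_j,\qquad O=\hat M/\gamma.$$
Since $G=\hat G+\hat G\Delta G$, we have $\hat M\le M$ and hence $Ox\le1/\gamma$. Since $\Delta\mathbf 1\le(I-\rho+\Delta)\mathbf 1$, we have $O^\top x=\gamma^{-2}\hat G\Delta\mathbf 1\le\gamma^{-2}$.

We claim that if $y\ge0$ and $\hat My\le\theta$ on the support of $y$, then $y\in(1+\gamma)\theta\mathcal P$. The vector $z=\theta v-y^\top\hat G$ satisfies $z(I-\rho+\Delta)=\theta(\nu+\gamma x^\top)-y^\top$, so $z\ge0$ by Lemma 1(a). Therefore
$$y^\top G=y^\top\hat G+y^\top\hat G\Delta G\le\theta v+\theta\gamma x^\top G\le(1+\gamma)\theta v,$$
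as claimed.

Now let $\beta=1-2\gamma$ and $Y=\sum_pY^p$. Each $\hat MY^p\le\beta$, so the vector (6) satisfies
$$y_j\le Y_j\min\{1,\exp(-((\hat MY)_j-\beta)/\gamma)\}=\mathbb E\big[Y_j\mathbb 1_{[(\hat MY)_j\le\beta+\gamma E]}\big],$$
where $E$ is a standard exponential variable. By the claim, the vector inside the expectation lies in $(1+\gamma)(\beta+\gamma E)\mathcal P$. Thus $y\in(1+\gamma)(1-\gamma)\mathcal P\subseteq\mathcal P$. □

### 6.3 The number of phantoms

For the rest of this section, assume $K:=\ln L\ge5$, and put
$$H=\frac KL,\qquad d=\frac1L-\frac2{L^2},\qquad u=\frac{K^2}L.$$
For a ticket $g$, let $E_k$, $k\in g$, be independent standard exponential variables. Define
$$o_{g,t}=\mathbb E\min\Big\{H,\ \min_{k\in g}(a_{k,t}+E_k)\Big\}-d.$$
Let $\sigma_{g,k,t}$ be the probability that $a_{k,t}+E_k$ attains this minimum.

The number $o_{g,t}$ will be the odds that a booking of $g$ is a phantom. The ratio $\sigma_{g,k,t}/o_{g,t}$ will be the speed at which such a phantom is resold through seat $k$.

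**Lemma 4.** *For every $g$, $t$ and $k\in g$,*
$$0\le\sigma_{g,k,t}\le H,\qquad o_{g,t}-\sigma_{g,k,t}\le a_{k,t}-d,\tag{7}$$
$$o_{g,t}-o_{g,t+1}\ge\sum_{k\in g}\sigma_{g,k,t}(a_{k,t}-a_{k,t+1}),\tag{8}$$
$$L^{-2}+\sum_{k\in g}\sigma_{g,k,t}\,a_{k,t}\le o_{g,t}\le H.\tag{9}$$

**Proof**

Write $F(a)$ for the expected minimum at $a=(a_k)_{k\in g}$, and let $\Phi(z)=\sum_k(z-a_k)^+$. Then
$$F(a)=\int_0^H\exp(-\Phi(z))\,dz,\qquad\sigma_k=\int_{\min\{a_k,H\}}^H\exp(-\Phi(z))\,dz,$$
which gives (7) and $o\le H$.

For any $a'$, evaluate the minimum for $a'$ at the term that attains the minimum for $a$. This gives
$$F(a)-F(a')\ge\sum_k\sigma_k(a_k-a'_k).$$
Taking $a'=a_{t+1}$ gives (8). Taking $a'=0$ gives (9), since $F(0)\ge(1-\exp(-LH))/L=d+L^{-2}$. □

### 6.4 The booking process

Let $c=1/(L+\delta)$ and $c'=1-cL(1-d/2)^2$. Suppose that each period has a $(\beta,D)$-rule $O$.

The process maintains a set of *outstanding* tickets with disjoint seats. Each is either *sold* or a *phantom*. The *record* consists of all bids, objections, cancellations and issues described below. It does not say whether an issued ticket was sold or became a phantom. Let $q_g$ be the probability, given the record, that the outstanding ticket $g$ is a phantom.

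We describe period $t$ and suppress this index. For a period-$t$ ticket $e$, let $N(e)$ be the set of outstanding tickets that share a seat with it. If $g$ meets $e$, let $k(e,g)$ be their first common seat in a fixed order of the resources. Put
$$U^0_e=\mathbb 1_{[N(e)=\emptyset]},\qquad U^g_e=\mathbb 1_{[N(e)=\{g\}]}\frac{\sigma_{g,k(e,g)}}{o_g},\qquad s_e=U^0_e+\sum_gq_gU^g_e.$$
Next, put
$$\alpha_e=\frac{c'}{\mathbb Es_e},\qquad Z_e=\alpha_es_ex_e,\qquad\Lambda=O^\top Z,$$
and
$$Y^0_e=\beta\alpha_eU^0_ex_e,\qquad Y^g_e=\beta\alpha_eU^g_ex_e(1-K\Lambda_e)^+.$$
All of these are determined by the record.

The *parties* are $0$ and the outstanding phantoms. We set $q_0=1$, $b_p=\sum_eY^p_e$ and $\eta_g=1-o_{g,t+1}/o_{g,t}$. The period has four steps.

1. Each party $p$ independently *bids* for ticket $e$ with probability $Y^p_e$, and makes no bid with probability $1-b_p$.

2. If there is exactly one bid, say for $e$, each other party $p$ independently *objects* with probability $\min\{1,(OY^p)_e\}$. If nobody objects, $e$ *succeeds*.

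3. Phantoms that bid or objected are cancelled. Each other phantom $g$ is independently kept with probability
$$\frac{1-\eta_g}{(1-b_g)(1-\xi_g)},\tag{10}$$
and is otherwise cancelled. Here $\xi_g$ is the probability that $g$ objects, given the record at the start of the period and given that $g$ is a phantom that does not bid.

4. A successful ticket $e$ is sold with probability $\theta_e=cx_e/\Pr(e\text{ succeeds})$. It becomes a phantom with probability $\theta_eo_{e,t+1}$. In these two cases it is *issued* and becomes outstanding. Otherwise it is dropped.

If $e$ succeeds through a phantom $g$, then $g$ was its only obstacle and is cancelled. Outstanding tickets therefore remain disjoint.

### 6.5 Analysis

**Proposition 3.** *Let $\ln L\ge5$, and suppose that every period has a $(\beta,D)$-rule. If $\delta>0$ satisfies*
$$\beta\,(1+\delta-u/10)(1-3Du)\ge1+u/5,\tag{11}$$
*then $x$ is implementable at rate $1/(L+\delta)$.*

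**Proof**

We show by induction that the process is well defined and that the following hold at the start of period $t$.

- **(A)** Given the record, the statuses of the outstanding tickets are independent, and $q_g/(1-q_g)\le o_{g,t}^{\,1-1/(4K)}$.
- **(B)** Each earlier ticket $g$ has been sold with probability $cx_g$, and is an outstanding phantom with probability $cx_go_{g,t}$.

Both statements are vacuous at $t=1$. Assume that they hold at $t$. By (9), $o_g^{-1/(4K)}\le\exp(1/2)<1.65$. Hence (A) and (7) give
$$q_g\,\sigma_{g,k}/o_g\le\bar\sigma:=1.65H\le1/2.\tag{12}$$

*(i) The factors $\alpha_e$ are at most one.* For every record,
$$s_e\ge1-\sum_{g\in N(e)}\Big(1-\frac{q_g\,\sigma_{g,k(e,g)}}{o_g}\Big).$$
This is an equality if $|N(e)|\le1$. Otherwise the right side is nonpositive by (12).

By (B), ticket $g$ is outstanding with probability $cx_g(1+o_g)$, and $\mathbb E[q_g\mathbb 1_{[g\text{ outstanding}]}]=cx_go_g$. The earlier tickets containing seat $k$ have total weight $1-a_k$. Using (7), we get
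$$\begin{aligned}\mathbb Es_e&\ge1-c\sum_{g\text{ earlier},\ g\cap e\ne\emptyset}x_g\big(1+o_g-\sigma_{g,k(e,g)}\big)\\&\ge1-c\sum_{k\in e}(1-a_k)(1+a_k-d)\ \ge\ 1-cL(1-d/2)^2=c'.\end{aligned}$$
Moreover,
$$\frac{c'}c=\delta+Ld-\frac{Ld^2}4\ge1+\delta-\frac9{4L}\ge1+\delta-\frac u{10}>0.\tag{13}$$
Thus $0<\alpha_e\le1$ and $\mathbb EZ=c'x_t$.

*(ii) Each party has a feasible plan.* Clearly $Y^0\in\beta\mathcal P$. Also
$$Y^g\le\beta\sum_{k\in g}\frac{\sigma_{g,k}}{o_g}\,x_t^{(k)},$$
so $Y^g\in\beta\mathcal P$ by (5) and (9). In particular $b_p\le1$, and Step 1 is well defined.

*(iii) The ratio (10) is a probability.* By (8),
$$\sum_eU^g_ex_e\le\sum_{k\in g}\frac{\sigma_{g,k}}{o_g}(a_{k,t}-a_{k,t+1})\le\eta_g<1.$$
By the independence in (A), conditioning on the status of $g$ does not affect the other parties. Since $\sum_pq_pY^p\le Z$,
$$\xi_g\le\sum_eZ_e(OY^g)_e=\sum_eY^g_e\Lambda_e.$$
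For $z\ge0$ we have $(1-Kz)^+(1+z)\le1$ and $z(1-Kz)^+\le1/(4K)$. Therefore
$$b_g+\xi_g\le\eta_g,\qquad\xi_g\le\frac{\eta_g}{4K}.\tag{14}$$
The first inequality gives $(1-b_g)(1-\xi_g)\ge1-\eta_g>0$.

*(iv) Each ticket succeeds often enough.* Given the record, (A) and a union bound show that $e$ succeeds through party $p$ with probability at least
$$q_pY^p_e\Big(1-\sum_{p'\ne p}q_{p'}\big(b_{p'}+(OY^{p'})_e\big)\Big)^+.$$
For each $e$, at most one $U^g_e$ is nonzero. So (12) gives $\sum_gq_gU^g_e\le\bar\sigma$ and $\sum_gq_gY^g\le\bar\sigma x_t$.

For $p=0$, the inner sum is therefore at most $(1+D)\bar\sigma$. For other $p$, it is at most $\sum_{e'}Z_{e'}+(OZ)_e$. Including the factor $(1-K\Lambda_e)^+$ and summing over $p$, the conditional probability of success is at least
$$\beta\Big[Z_e-(1+D)\bar\sigma Z_e-\bar\sigma x_e\Big(K\Lambda_e+\sum_{e'}Z_{e'}+(OZ)_e\Big)\Big].$$

Now take expectations, using $\mathbb EZ=c'x_t$, $Ox_t\le D$ and $O^\top x_t\le D$. Since $D\ge1$ and $(K+4)\bar\sigma\le3u$,
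$$\Pr(e\text{ succeeds})\ge\beta c'x_e\big(1-(K+4)D\bar\sigma\big)\ge\beta c'x_e(1-3Du).$$
By (11) and (13), this is at least $cx_e(1+u/5)\ge cx_e(1+H)$. Hence $\theta_e(1+o_{e,t+1})\le1$, and Step 4 is well defined.

*(v) The induction hypotheses persist.* Given the record, a phantom $g$ survives the period with probability exactly $1-\eta_g=o_{g,t+1}/o_{g,t}$. Together with Step 4, this proves (B).

For (A), fix the old record and the new entries made during the period. Their likelihood, as a function of the statuses, is a product of factors that each involve a single ticket. The statuses therefore remain independent given the new record.

If $g$ is still outstanding, its factor is one when $g$ is sold. When $g$ is a phantom, the factor is $(1-\eta_g)/(1-\xi_g)$, multiplied by the probability of not objecting if there was exactly one bid. By (14) and Bernoulli's inequality, this is at most
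$$\frac{1-\eta_g}{1-\eta_g/(4K)}\le(1-\eta_g)^{1-1/(4K)}.$$
This preserves the bound on the odds. A newly issued ticket has an independent status with odds $o_{e,t+1}\le1$, which also satisfies the bound. The induction is complete.

*(vi) The process is a policy.* Condition on the record and on all statuses. The sale probabilities are bounded by the vector (6) formed from the parties' plans, so they lie in $\mathcal P$. A ticket with positive sale probability meets no sold ticket. Lemma 2 and (B) finish the proof. □

## 7 Short itineraries and the main theorem

The losses in §6 are too large when $L$ is small. In that range we use tickets that no earlier request has touched, in the spirit of the second chances in [17].

**Proposition 4.** *For every $L\ge1$, the solution $x$ is implementable at rate $1/(L+\delta)$, where $\delta=1-\exp(-9L^2)/(1600L^2)$.*

**Proof**

Put $p_0=\exp(-3L^2)$, $\zeta=p_0^3/(100L^2)$ and $\eta=\zeta/4$. Then $\delta=1-\eta/4$. Let $c=1/(L+\delta)$. A ticket of period $t$ is *late* if $a_{k,t}\le\zeta$ for all its seats, and *free* if none of its seats has been sold.

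Assume inductively that each earlier ticket $g$ is sold with probability $cx_g$. By a union bound, $e$ is free with probability
$$\pi_e\ge c\Big(\delta+\sum_{k\in e}a_{k,t}\Big).\tag{15}$$

Let $\phi_e=\min\{1-\eta,c/\pi_e\}$. Independently of the past, the period contains a *request* for $e$ with probability $\phi_ex_e$, or a *rescue* with probability $\eta$, or neither. A requested ticket is sold if it is free.

If $e$ is not late, then $(1-\eta)(\delta+\zeta)\ge1$ and (15) show that requests sell it with probability exactly $cx_e$. If $e$ is late, the shortfall is at most
$$cx_e\big(1-(1-\eta)\delta\big)\le\tfrac54c\eta x_e\le\tfrac23\eta x_e.\tag{16}$$
It remains to fill this shortfall with rescues.

Call $e$ *untouched* if no earlier request meets it, and let $p_e$ be the probability of this event. Let $\kappa$ be the probability that the request in a given earlier period meets $e$.

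Assign each ticket of that period that meets $e$ to one common seat, and let $X_k$ be the total weight assigned to seat $k$. Then $X_k\le a_k$ in that period, and $\sum_kX_k\le1$. By (15) and concavity,
$$\kappa\le\sum_{k\in e}\frac{X_k}{\delta+X_k}\le\frac1{\delta+1/L}\le\frac{2L}{2L+1}.$$
Thus $1-\kappa\ge\exp(-(2L+1)\kappa)$. These probabilities sum to at most $L$ over the periods, so $p_e\ge p_0$.

Define $Y_e=\frac34x_e\mathbb 1_{[e\text{ late and untouched}]}/p_e$ and
$$Y'_e=Y_e\,\mathbb 1_{[(MY)_e\le1]}\,\mathbb 1_{[e\text{ free}]}.$$
By Lemma 1(b), $Y'\in\mathcal P$. In a rescue we sell $e$ with probability $\theta_eY'_e$, for a constant $\theta_e\in[0,1]$. The overall sales vector then lies in $(1-\eta)\mathcal P+\eta\mathcal P=\mathcal P$, so Lemma 2 applies. By (16), suitable constants exist if $\mathbb EY'_e\ge\frac23x_e$ for every late $e$.

To prove this, fix a late $e$ and put $\omega_g=M(e,g)x_g$ for the late tickets $g$ of its period. By (5), $\sum_g\omega_g\le1$ and $\sum_{g\ni k}\omega_g\le\zeta$ for every seat $k$.

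Requests are independent across periods. Comparing products term by term shows that the indicators that $g$ and $g'$ are untouched have covariance at most $C(g,g')$, the expected number of earlier requests that meet both. At most $L$ requests meet $g$ in expectation, and each has at most $L$ seats. Hence $\sum_{g'}\omega_{g'}C(g,g')\le L^2\zeta$.

It follows that $(MY)_e$ has mean at most $3/4$ and variance at most $\frac9{16}L^2\zeta/p_0^2$. By Chebyshev's inequality, it exceeds one with probability at most $9L^2\zeta/p_0^2$.

An untouched ticket is free unless one of its seats was sold in a rescue. The late tickets containing a given seat have total weight at most $\zeta$, so this has probability at most $L\zeta$. Consequently,
$$\mathbb EY'_e\ge\tfrac34x_e\big(1-10L^2\zeta/p_0^3\big)\ge\tfrac23x_e.\qquad\square$$

We can now state the main result.

**Theorem 1.** *Suppose that each product uses at most $L$ resources and that demand is independent across periods, following a Markov chain choice model in each. There is a constant $\delta_L<1$, depending only on $L$, such that every feasible solution of (3) is implementable at rate $1/(L+\delta_L)$. In particular,*
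$$V^{DP}\le V^{AF}\le V^{wAR}\le(L+\delta_L)V^{DP}.$$
*For $L\ge2$ we may take $\delta_L\le11(\ln^2L/L)^{1/3}$. For MNL segments with disjoint consideration sets and $L\ge 2$, we may take $\delta_L\le7\ln^2L/L$.*

**Proof**

If $L=1$, or if the stated bound on $\delta_L$ is at least one, use Proposition 4. Otherwise $u=\ln^2L/L<1/7$. This forces $\ln L\ge5$, because $u>1/7$ for $2\le L\le148$. We apply Proposition 3 with the rules of Lemma 3.

For MNL, take $\delta=7u$. The left side of (11) is $(1+6.9u)(1-3u)\ge1+0.9u$.

For Markov chain choice, take $\gamma=u^{1/3}<1/11$ and $\delta=11\gamma$. The left side of (11) is at least $(1-5\gamma)(1+10.9\gamma)\ge1+0.9\gamma$.

In both cases (11) holds. Proposition 1 gives the remaining inequalities. □

## 8 Extensions

### 8.1 Computing the policy

The constructions use exact expectations. As usual for such schemes, simulation can replace them. We count real arithmetic, exponentials and logarithms as unit operations.

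**Proposition 5.** *In the setting of Theorem 1, for every $\epsilon>0$ there is a randomized policy with expected revenue at least $(1-\epsilon)V^{wAR}/(L+\delta_L)$. Its expected running time is polynomial in the size of the instance and $1/\epsilon$.*

**Proof**

Tickets need not be listed. We need to count the tickets of a given product that are unobstructed, or obstructed only by $g$ with a given first common seat, or free and untouched. Each count is a product over resources. Bids can be sampled, and $q_g$, $\xi_g$ and $p_e$ computed, from such products. The conditional draw in Lemma 2 can be made by rejection, using at most $|\mathcal J|+1$ trials in expectation.

The remaining constants are $\mathbb Es_e$ and $\Pr(e\text{ succeeds})/x_e$ in §6, and $\pi_e$ and $\mathbb EY'_e/x_e$ for late $e$ in §7. By symmetry among seats, they depend only on the product and the period. Each is the mean of a computable average over tickets, taken conditionally on the record in §6.

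These averages are bounded by an absolute constant, because §7 is used only for bounded $L$. Their means are $\Omega(1/L)$. Working forward in time, polynomially many simulations therefore give overestimates that are all within a factor $1+\epsilon$, with probability at least $1-\epsilon$.

Use these estimates in the denominators. In §6, cap $\theta_e$ at $1/(1+H)$. In §7, compute the shortfall from the estimate of $\pi_e$. Close all products if a computed sales vector is ever infeasible.

When the estimates are accurate, each ticket is sold with probability between $(1-O(\epsilon))cx_e$ and $cx_e$. In §6, the independence in (A) and the ratio $o_{g,t}$ of phantom to sale probabilities hold exactly. The proofs use only the upper bound $cx_g$ on earlier sale probabilities, so errors do not accumulate. Rescaling $\epsilon$ completes the proof. □

### 8.2 Multiple segments with overlapping consideration sets

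Mixtures of MNL segments with overlapping consideration sets need not be Markov chain models. For them, even the full affine relaxation does not improve the factor $L+1$.

**Proposition 6.** *Let $L$ be a prime power. Over instances with overlapping MNL segments and unit capacities, $\sup V^{AF}/V^{DP}\ge L+1$.*

**Proof**

Take $n=Qm$ blocks from §5, where $Q>L$. After the early periods, add one period for each of the $N$ ordered partitions of the blocks into $Q$ *rows* of size $m$.

In such a period, each block supplies one product, which uses a fixed line of class $L+1$. For a large number $B$, products in row $k$ have fare $n/(N\zeta\lambda B^k)$, and segment $k$ arrives with probability $\lambda B^k$. We choose $\lambda$ so that the expected total number of late arrivals is at most $\zeta$.

Segment $k$ gives weight $\zeta/m$ to each product in row $k$ and weight $B$ to each product in a later row. It considers no others. We measure revenue in these periods in units of $n/N$.

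Offering one whole row earns at least $1/(1+\zeta)$. In (2), take $a=1/Q+\zeta$ and offer a uniformly random row in each late period. This gives
$$V^{AF}/n\ge(1-\zeta)L(1-1/Q-\zeta)+1/(1+\zeta).$$

Now consider any policy. Let $\phi$ be the fraction of blocks with no early sale, and let $\phi_k$ be the corresponding fraction in row $k$. Suppose that $k$ is the last row from which a product is offered.

Later segments buy nothing, and segment $k$ yields at most $\phi_k$. Each earlier segment yields at most $2/(\zeta B)$. This is because it buys from its own row with probability at most $\zeta/B$, and its other options are cheaper by a factor of at least $B$.

For a uniformly random partition, each $\phi_k$ has mean $\phi$ and variance at most $1/m$. Thus $\max_k\phi_k$ averages at most $\phi+\sqrt{Q/m}$, and
$$V^{DP}/n\le(1-\phi)+\phi+\sqrt{Q/m}+2Q/(\zeta B).$$
Let $m,B\to\infty$, then $\zeta\to0$, and then $Q\to\infty$. □

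## 9 Contribution

Under Markov chain choice, the weak affine relaxation is within a factor $L+o(1)$ of the optimal expected revenue, and a polynomial-time policy certifies this. For disjoint MNL segments and prime powers $L$, the worst-case factors of the weak and the full affine relaxations both lie between $L+1/(8L)$ and $L+7\ln^2L/L$, while that of $CDLP$ is $L+1$. In the worst case, therefore, the tractable relaxation asymptotically captures all of the improvement that the affine relaxation offers. With overlapping consideration sets, that improvement vanishes.

Our estimates do not identify the worst-case factors for the short itineraries of airline networks. That question, and the removal of the logarithms, remain open here.
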